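# A SHORT PROOF OF ROSS'S AVERAGE COST THEOREM FOR SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ross showed that the average cost optimality equation of a semi-Markov decision process has a bounded continuous solution, obtained as the discount rate vanishes. He assumes that there are finitely many actions, that transitions are not too fast, that the cost per unit time is bounded above, and that the relative discounted values (computed with transition times replaced by their means) are uniformly bounded and equicontinuous. A simpler proof is given under the same assumptions. An exact formula expresses the discounted cost rate through the relative values alone, so one passage to the limit yields both the optimal rate and the equation. No result of dynamic programming is assumed.

## 1. INTRODUCTION

A system moves on a state space $\mathcal X$ and is controlled by actions from a set $A$. Each of these is a Borel subset of a Polish space. Taking action $a$ in state $x$ has two effects:

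(i) the next state $y$ is drawn from a Borel transition law $P(\cdot\mid x,a)$, and is reached after a time with distribution $F(\cdot\mid x,a,y)$;

(ii) a cost, of either sign, is charged during this time.

Write $\bar\tau(x,a)$ and $\bar C(x,a)$ for the expected duration and the expected cost of the transition. Both are assumed to be finite Borel functions, possibly unbounded. A policy selects actions measurably, and may randomize and use the past.

**Condition 1:**

For some $\delta>0$ and $\varepsilon>0$,
$$\int F(\delta\mid x,a,y)\,dP(y\mid x,a)<1-\varepsilon\qquad\text{for all }x,a .$$

We use only the consequence $\bar\tau(x,a)\ge\varepsilon\delta$.

The main result of Ross [7] has two parts. His Theorem 3 constructs a bounded solution of the optimality equation, and his Theorem 2 turns such a solution into an optimal stationary policy. Both are proved in Section 3. The simplification is in the construction; the other part is included for completeness. His separate theorem comparing two definitions of average cost is neither used nor treated here.

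The closest earlier proof, and the shortest I know, is the one in [7], which relies on [1] and [6] for two of its steps. Later work uses other hypotheses. Sennott [10] allows unbounded nonnegative costs, and Jaśkiewicz [4] works under geometric ergodicity. Feinberg and Liang [2] treat equicontinuous relative values in discrete time, starting from previously established results on the optimality inequality and on convergence of the discounted cost rate.

## 2. THE AVERAGE COST CRITERION

Denote the successive states and actions by $X_1,a_1,X_2,a_2,\ldots$, and put
$$C_n=\bar C(X_n,a_n),\qquad t_n=\sum_{i=1}^n\bar\tau(X_i,a_i).$$
Condition 1 gives $t_n\ge n\varepsilon\delta$. Let $E_\pi$ be expectation under the policy $\pi$ from the initial state $X_1=x$. The criterion, called $\phi^2$ in [7], is
$$\phi_\pi(x)=\limsup_{n\to\infty}\frac{E_\pi[C_1+\cdots+C_n]}{E_\pi t_n}.$$
Statements about $\phi_\pi(x)$ are understood to apply whenever these quotients are defined.

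Only $P$, $\bar\tau$ and $\bar C$ enter this criterion. Ross therefore states his theorems for the model in which the $n$th transition occurs exactly at time $t_n$, and the cost $C_n$ is paid at that moment. We use the same model.

For a bounded Borel function $h$, define
$$Dh(x,a)=\bar C(x,a)+\int h(y)\,dP(y\mid x,a)-h(x).$$
Adding a constant to $h$ does not change $Dh$.

The optimality equation, for a function $f$ and a constant $g$, is
$$f(x)=\min_a\Big\{\bar C(x,a)+\int f(y)\,dP(y\mid x,a)-g\,\bar\tau(x,a)\Big\},\qquad x\in\mathcal X. \tag{1}$$
It says that $Df(x,a)\ge g\,\bar\tau(x,a)$, with equality for some action in each state. Since $\bar\tau>0$, it is equivalent to
$$g=\min_a\frac{Df(x,a)}{\bar\tau(x,a)},\qquad x\in\mathcal X. \tag{2}$$
So we need only find an $f$ for which the right side of (2) does not depend on $x$.

## 3. AVERAGE COST RESULTS

**Theorem 1** (Theorem 2 of [7]):

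Let Condition 1 hold, and let a bounded Borel function $f$ and a constant $g$ satisfy (1). If the policy $\pi^*$ always takes an action attaining the minimum in (1), then
$$\phi_{\pi^*}(x)=g=\min_\pi\phi_\pi(x)\qquad\text{for all }x .$$

**Proof:**

Sum the inequalities $Df(X_i,a_i)\ge g\,\bar\tau(X_i,a_i)$ over $i\le n$ and take expectations. The integral in $Df(X_i,a_i)$ has expectation $E_\pi f(X_{i+1})$, so the sum telescopes:
$$E_\pi[C_1+\cdots+C_n]+E_\pi f(X_{n+1})-f(x)\ \ge\ E_\pi[g\,t_n].$$
Under $\pi^*$ this is an equality. Divide by $E_\pi t_n\ge n\varepsilon\delta$ and let $n\to\infty$. The terms in $f$ vanish because $f$ is bounded.†

Q.E.D.

† If $E_\pi t_n=\infty$, the quotient defining $\phi_\pi$ has a meaning only when its numerator is finite, and it is then $0$. In that case the displayed inequality forces $g\le0$, and equality forces $g=0$, so the conclusion still holds.

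To construct $f$, discount at rate $\alpha>0$. Fix a reference state $0$, and set
$$V_{\pi,\alpha}(x)=E_\pi\sum_{n=1}^\infty e^{-\alpha t_n}C_n,\qquad V_\alpha(x)=\inf_\pi V_{\pi,\alpha}(x),\qquad f_\alpha(x)=V_\alpha(x)-V_\alpha(0).$$
The definition of $f_\alpha$ presupposes that $V_\alpha(0)$ is finite.

**Condition 2:**

For some finite $M$, which we may take to be positive, $\bar C(x,a)\le M\bar\tau(x,a)$ for all $x,a$.

Under this condition the positive terms of the discounted series add up to at most $M\int_0^\infty e^{-\alpha t}\,dt=M/\alpha$. Applying monotone convergence to the positive and negative terms separately, we see that $V_{\pi,\alpha}(x)$ exists in $[-\infty,M/\alpha]$ and is the limit of the expected partial sums. This is our only use of Condition 2.

The proof rests on an exact discounted counterpart of (2). Put
$$\tau_\alpha(x,a)=\frac{e^{\alpha\bar\tau(x,a)}-1}{\alpha},$$
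which is positive and tends to $\bar\tau(x,a)$ as $\alpha\to0$.

**Lemma 1:**

Let Conditions 1 and 2 hold, let $A$ be finite, and let $V_\alpha$ be bounded and Borel. Then
$$\alpha V_\alpha(x)=\min_a\frac{Df_\alpha(x,a)}{\tau_\alpha(x,a)},\qquad x\in\mathcal X. \tag{3}$$

**Proof:**

Let
$$Q(x,a)=e^{-\alpha\bar\tau(x,a)}\Big[\bar C(x,a)+\int V_\alpha(y)\,dP(y\mid x,a)\Big].$$
Order $A$, and let $\sigma(x)$ be the first action minimizing $Q(x,\cdot)$. Then $\sigma$ is Borel, and so defines a stationary policy.

Under any policy, the conditional expected cost after the first transition, discounted to time $t_1$, is at least $V_\alpha(X_2)$. Hence $V_\alpha(x)\ge Q(x,\sigma(x))$ for all $x$. Substituting this inequality repeatedly into the integral in $Q$ gives
$$V_\alpha(x)\ \ge\ Q(x,\sigma(x))\ \ge\ E_\sigma\Big[\sum_{i=1}^n e^{-\alpha t_i}C_i+e^{-\alpha t_n}V_\alpha(X_{n+1})\Big].$$
Since $V_\alpha$ is bounded and $t_n\ge n\varepsilon\delta$, the right side tends to $V_{\sigma,\alpha}(x)\ge V_\alpha(x)$. Thus $Q(x,a)\ge V_\alpha(x)$ for every $a$, with equality at $a=\sigma(x)$.

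Multiply by $e^{\alpha\bar\tau(x,a)}$ and subtract $V_\alpha(x)$ to obtain
$$DV_\alpha(x,a)\ \ge\ \alpha V_\alpha(x)\,\tau_\alpha(x,a),$$
again with equality at $a=\sigma(x)$. As $DV_\alpha=Df_\alpha$, this is (3).

Q.E.D.

We use the Arzelà–Ascoli theorem in the following form [8]: a uniformly bounded, equicontinuous sequence of real functions on a separable metric space has a subsequence converging pointwise to a bounded continuous function.

**Theorem 2** (Theorem 3 of [7]):

Let Conditions 1 and 2 hold and let $A$ be finite. Suppose that, for some $c>0$, the functions $f_\alpha$, $0<\alpha<c$, are uniformly bounded and equicontinuous. Then there are a bounded continuous function $f$ and a constant $g$ such that

(i) $f$ and $g$ satisfy (1);

(ii) $f_{\alpha_n}\to f$ pointwise along some sequence $\alpha_n\to0$;

(iii) $\alpha V_\alpha(x)\to g$ as $\alpha\to0$, for every $x$.

**Proof:**

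Any sequence in $(0,c)$ tending to $0$ has a subsequence $\alpha_n$ along which $f_{\alpha_n}$ converges pointwise to a bounded continuous $f$. Each $V_{\alpha_n}=V_{\alpha_n}(0)+f_{\alpha_n}$ is bounded and continuous, so Lemma 1 applies. By bounded convergence and the finiteness of $A$, for every $x$,
$$\alpha_nV_{\alpha_n}(0)=\min_a\frac{Df_{\alpha_n}(x,a)}{\tau_{\alpha_n}(x,a)}-\alpha_nf_{\alpha_n}(x)\ \longrightarrow\ \min_a\frac{Df(x,a)}{\bar\tau(x,a)}. \tag{4}$$
The left side does not depend on $x$, so the finite limit on the right is a constant $g$. This is (2), and proves (i) and (ii).

Suppose another sequence leads to the pair $f',g'$. Given $\eta>0$, choose a state $x$ at which $f-f'$ is within $\eta$ of its supremum. For every $a$,
$$Df(x,a)-Df'(x,a)=\int(f-f')(y)\,dP(y\mid x,a)-(f-f')(x)\le\eta .$$
By (2), $g\le g'+\eta/(\varepsilon\delta)$. Hence $g\le g'$, and by symmetry $g=g'$.

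Every sequence of rates tending to $0$ thus has a subsequence along which $\alpha V_\alpha(0)$ tends to the same $g$. Therefore $\alpha V_\alpha(0)\to g$. Since $\alpha V_\alpha(x)=\alpha V_\alpha(0)+\alpha f_\alpha(x)$, (iii) follows, even uniformly in $x$.

Q.E.D.

Taking in each state the first action that attains the minimum in (1) gives a nonrandomized stationary policy to which Theorem 1 applies.

**Remarks:**

The vanishing discount method, the use of the Arzelà–Ascoli theorem, and the proof of Theorem 1 come from Ross [6], [7]. Four steps of his proof of Theorem 2 have been removed or replaced.

(a) He needs a prior bound on $\alpha V_\alpha(0)$, and then a second compactness argument to obtain $g$. Neither is needed here, because (4) shows that $\alpha_nV_{\alpha_n}(0)$ converges as soon as $f_{\alpha_n}$ does.

(b) He expands the discount factor and carries a remainder multiplied by the possibly divergent quantity $V_\alpha(0)$. Formula (3) has no remainder.

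(c) He obtains the discounted optimality equation by appeal to Blackwell's theory [1], which must be adapted to variable discount factors and a one-sided cost bound. Here the hypothesis already makes $V_\alpha$ bounded and Borel, so one chain of inequalities suffices. No fixed point theorem or selection theorem is used.

(d) For (iii) he refers to [6], where, as I recall the argument, the subsequential limits are identified with the optimal average cost. Here they are compared at a single state. Theorem 2 is thus independent of Theorem 1, and of whether the quotients in $\phi_\pi$ are defined.

The devices used have precedents. Quotients like those in (2) underlie the gain bounds of Hastings [3] and the transformation of Schweitzer [9]. Iterating an inequality along a minimizing policy is familiar from negative dynamic programming [11]. Comparing two solutions near a maximum of their difference is the usual way to prove uniqueness of the ergodic constant for Hamilton–Jacobi equations, in the theory begun in [5]. The contribution here is the organization of the proof around (3).

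## 4. AN EXAMPLE

Let $\mathcal X=\{0,1,2,\ldots\}$, with a single action that moves $x$ to $x+1$ after a deterministic time. We consider two choices of times and costs. Both satisfy Conditions 1 and 2, but not the boundedness hypothesis on $f_\alpha$.

**Case i:** $\bar\tau(x)=1$ and $\bar C(x)=-x$.

Here
$$\alpha V_\alpha(0)=-\alpha\sum_{n\ge1}(n-1)e^{-\alpha n}=-\frac{\alpha}{(e^\alpha-1)^2}\longrightarrow-\infty .$$
The bound in Remark (a) is attributed in [7] to Conditions 1 and 2 alone. For costs of both signs it therefore needs a further argument, which (4) makes unnecessary.

**Case ii:** $\bar\tau(x)=\bar C(x)=2^x$.

Now $f=0$ and $g=1$ solve (1). Starting from $0$ we have $t_n=2^n-1$. Writing $1=\sum_{n\ge1}(e^{-\alpha t_{n-1}}-e^{-\alpha t_n})$ gives
$$1-\alpha V_\alpha(0)=\sum_{n\ge1}e^{-\alpha t_n}\big(e^{\alpha2^{n-1}}-1-\alpha2^{n-1}\big).$$
All the terms are nonnegative, and for $\alpha=2^{-k}$ the term $n=k+1$ exceeds $e^{-2}(e-2)$. Hence $\alpha V_\alpha(0)$ does not tend to $g$.

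So (iii) cannot be deduced from Conditions 1 and 2 and a bounded solution of (1) alone. This is why the proof of Theorem 2 starts from an arbitrary sequence of discount rates.

## REFERENCES

[1] Blackwell, D., "Discounted Dynamic Programming," Ann. Math. Statist., Vol. 36, pp. 226-235, (1965).

[2] Feinberg, E. A. and Y. Liang, "On the Optimality Equation for Average Cost Markov Decision Processes and its Validity for Inventory Control," arXiv:1609.08252, (2016).

[3] Hastings, N. A. J., "Bounds on the Gain of a Markov Decision Process," Opns. Res., Vol. 19, pp. 240-244, (1971).

[4] Jaśkiewicz, A., "On the Equivalence of Two Expected Average Cost Criteria for Semi-Markov Control Processes," Math. Oper. Res., Vol. 29, pp. 326-338, (2004); with corrigendum, arXiv:1309.4928.

[5] Lions, P.-L., G. Papanicolaou and S. R. S. Varadhan, "Homogenization of Hamilton-Jacobi Equations," unpublished manuscript, (circa 1987).

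[6] Ross, S. M., "Arbitrary State Markovian Decision Processes," Ann. Math. Statist., Vol. 39, pp. 2118-2122, (1968).

[7] Ross, S. M., "Average Cost Semi-Markov Decision Processes," Report ORC 69-27, Operations Research Center, University of California, Berkeley, (1969).

[8] Royden, H. L., Real Analysis, 2nd ed., Macmillan, New York, (1968).

[9] Schweitzer, P. J., "Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming," J. Math. Anal. Appl., Vol. 34, pp. 495-501, (1971).

[10] Sennott, L. I., "Average Cost Semi-Markov Decision Processes and the Control of Queueing Systems," Probab. Engrg. Inform. Sci., Vol. 3, pp. 247-272, (1989).

[11] Strauch, R. E., "Negative Dynamic Programming," Ann. Math. Statist., Vol. 37, pp. 871-890, (1966).
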